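\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\m}{\mathbf}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\OU}{\mathcal{OU}}
\newcommand{\Ud}{\mathbb U_d}
\newcommand{\Yd}{\mathbb Y_d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TOL}{T\!O\!L}

\begin{document}
\title{Computing Mixed Integer Two-Stage Robust Optimization\\ with Few and Small Cutting Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage robust optimization with decision-dependent uncertainty and mixed integer recourse can be solved by the nested parametric column-and-constraint generation method of Wang and Zeng. Let $K$ be the number of discrete recourse decisions, and $N$ the number of extreme points and rays of the dual recourse polyhedron. For polytope uncertainty their guarantee is $(N+1)^K$ cutting sets, each of which may involve all $K$ decisions. We give an exact algorithm that generates at most $2|\Ud|(NK)^{r+1}$ cutting sets, each involving at most $r+1$ decisions. Here $\Ud$ is the set of discrete scenarios and $r$ is at most the number of continuous uncertain parameters. A doubly exponential bound thus becomes singly exponential. The worst case need not be attained.

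When the discrete recourse decisions are the integer points of a polytope in $\R^{m_y}$, the exponent of $K$ improves to $\min\{r+1,\lfloor N/2\rfloor,2^{m_y-1}\}$, and no method using this type of cutting set does better. For right-hand-side dependence we then pass this barrier by allowing rounding inside a cutting set. The resulting bound depends on neither $K$ nor $|\Ud|$, covers unbounded integer recourse, and is polynomial in the input size when the dimensions of the uncertainty and the recourse are fixed.
\end{abstract}

\section{Introduction}
Discrete recourse actions, such as opening a temporary facility or switching a line, are common in planning under uncertainty. They make the recourse cost a nonconvex function of the scenario, so a worst case can lie anywhere in the uncertainty set. Exact algorithms therefore enumerate in some form, and their guarantees depend on what is enumerated.

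For two-stage robust optimization (RO) with a fixed uncertainty set, the standard exact method is column-and-constraint generation (C\&CG) \cite{ZZ13}. A nested version handles mixed integer recourse \cite{ZZ12}, and stronger master problems are available for special structures \cite{LST}. Under \textit{decision-dependent uncertainty} (DDU), a scenario found for one first-stage decision may be unavailable for another. Parametric C\&CG \cite{ZW} therefore adds to the master a \textit{cutting set}, which consists of a linear program that recomputes the scenario and a copy of the recourse problem. Integer DDU sets are also studied in \cite{LB}. With discrete recourse the problem is $\Sigma_3^p$-hard \cite{GLW}, and a detailed classification is given in \cite{PKGH}.

Wang and Zeng \cite{WZ} extend parametric C\&CG to mixed integer recourse and mixed integer DDU. Their cutting set is indexed by pairs, each made of one of the $K$ discrete recourse decisions and one of the $N$ dual extreme points and rays. Their main convergence theorem \cite[Section 4.3]{WZ} states that no set of pairs is generated twice. This gives $(N+1)^K$ iterations for polytope DDU, and the argument in their Section 5.1 adds a factor $|\Ud|$ for mixed integer DDU. With $m_y$ binary recourse variables the bound is $(N+1)^{2^{m_y}}$, and one cutting set can have $2^{m_y}$ pairs. We know of no better general bound for this model. The bounds in \cite{Kurtz} concern a different quantity, the number of recourse policies that must be prepared in advance.

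We improve this theorem in three steps. Theorem~\ref{thm_main} gives an algorithm for the full model whose cutting sets have at most $r+1$ pairs, where $r$ is the rank with which the continuous uncertainty enters the recourse problem. Their number is polynomial in $K$, of degree at most $r+1$. Theorem~\ref{thm_lower} shows that the degree we obtain is optimal among all methods based on such pairs. Theorem~\ref{thm_round} shows that, under right-hand-side (RHS) dependence, a richer cutting set removes $K$ and $|\Ud|$ from the bound altogether.

The geometric tools are classical. We use Helly's theorem as in the theory of LP-type problems \cite{Amenta}, and the parity argument for the Doignon--Bell--Scarf theorem \cite{Doignon,Bell,Scarf}. We also use the count of maximal empty orthants \cite{BPS,KRSV} and parametric integer programming \cite{Kannan,ES}. The latter was applied to bilevel programs in \cite{KQR}. Our contribution is the construction of cutting sets to which these tools apply, and the resulting upper and lower bounds.

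Section~\ref{sec_form} gives the model and its basic properties. Section~\ref{sec_alg} presents the algorithm with its upper and lower bounds. Section~\ref{sec_round} develops cutting sets with rounding, and Section~\ref{sec_con} concludes.

\section{Formulations and Basic Properties}\label{sec_form}
\subsection{The General Formulation}
We study the model of \cite{WZ}, written with infima and suprema:
\begin{equation}\label{eq_RO}
\textbf{2-Stg RO}:\quad w^*=\inf_{\x\in\X}\Big\{\m c_1\x+\sup_{\uu\in\U(\x)}Q(\x,\uu)\Big\},\qquad
Q(\x,\uu)=\inf_{\y\in\Y(\x,\uu)}\m c_2\y,
\end{equation}
where $\X=\{\x\in\R_+^{n_x}\times\Z_+^{m_x}:\m A\x\ge\m b\}$ and
\begin{align*}
\U(\x)&=\{(\uu_c,\uu_d)\in\R^{n_u}_+\times\Ud:\ \m F_c(\x)\uu_c+\m F_d(\x)\uu_d\le\m h+\m G\x\},\\
\Y(\x,\uu)&=\{(\y_c,\y_d)\in\R^{n_y}_+\times\Yd:\ \m B_{2,c}\y_c+\m B_{2,d}\y_d\ge\m d-\m B_1\x-\m E_c\uu_c-\m E_d\uu_d\}.
\end{align*}
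We write $\m E=[\m E_c\ \m E_d]$, and similarly for $\m F$, $\m B_2$ and $\m c_2$. RHS dependence means that $\m F$ is constant. All data are rational, so $Q$ is attained when it is finite \cite{Meyer}. The sets $\Ud\subseteq\Z_+^{m_u}$ and $\Yd\subseteq\Z_+^{m_y}$ are finite until Section~\ref{sec_round}. We keep the three assumptions of \cite{WZ}.

\smallskip
\noindent(\textit{A1}) $\U(\x)\ne\emptyset$ for all $\x\in\X$.\\
(\textit{A2}) $\U(\x)$ is bounded for all $\x\in\X$.\\
(\textit{A3}) $w_R=\inf\{\m c_1\x+\m c_2\y:\x\in\X,\ \uu\in\U(\x),\ \y\in\Y(\x,\uu)\}$ is finite.
\smallskip

Let $\p=(\x,\eta)$, where $\eta$ is a budget for the recourse cost. We say that $\uu$ \textit{defeats} $\p$ if no $\y\in\Y(\x,\uu)$ has $\m c_2\y\le\eta$. This depends on $\uu$ only through $\m E\uu$. Let $\E$ be the set of $\p\in\X\times\R$ that are defeated by no $\uu\in\U(\x)$. Then
\[
w^*=\inf\{\m c_1\x+\eta:\ \p\in\E\}\ge w_R ,
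\]
and the problem is infeasible when $\E=\emptyset$. For continuous recourse, the objective is treated as one more constraint in this way in \cite{AP}.

\subsection{Basic Properties}
The polyhedron $\Pi=\{\pi\ge\m0:\m B_{2,c}^\intercal\pi\le\m c_{2,c}^\intercal\}$ is nonempty by (\textit{A3}). List its extreme points and extreme rays as $\pi^1,\dots,\pi^N$, with a fixed scaling for each ray. Put $\pi_0^i=1$ for a point and $\pi_0^i=0$ for a ray. Define $K=|\Yd|$, $r=\operatorname{rank}\m E_c\le n_u$, and
\[
a_i(\p,\uu)=(\m d-\m B_1\x-\m E\uu)^\intercal\pi^i-\pi^i_0\eta,\qquad
g_i(\y_d)=(\m B_{2,d}\y_d)^\intercal\pi^i-\pi_0^i\,\m c_{2,d}\y_d .
\]

\begin{lem}\label{lem_dual}
A scenario $\uu$ defeats $\p$ if and only if for every $\y_d\in\Yd$ there is an $i$ with $g_i(\y_d)<a_i(\p,\uu)$.
\end{lem}
\begin{proof}
Fix $\y_d$. By duality, the linear program in $\y_c$ is feasible exactly when $a_i\le g_i(\y_d)$ for all rays. In that case its least total cost is at most $\eta$ exactly when the same inequality holds for all extreme points.
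\end{proof}

Let $\U(\x|\uu_d)=\{\uu_c:(\uu_c,\uu_d)\in\U(\x)\}$, a possibly empty polytope. Let $\LL$ be a finite nonempty set of affine functions of $(\p,\uu)$ that depend on $\uu$ only through $\m E\uu$. Define
\begin{align}
\OU(\p,\uu_d,\LL)&=\arg\max\Big\{\min_{\ell\in\LL}\ell(\p,\uu):\ \uu_c\in\U(\x|\uu_d)\Big\},\label{eq_OU}\\
\OU^\circ(\p,\uu_d,\LL)&=\arg\min\big\{\|\m E_c\uu_c\|_2:\ \uu_c\in\OU(\p,\uu_d,\LL)\big\}.\notag
\end{align}
By strict convexity, $\m E_c\uu_c$ is constant on $\OU^\circ$. The \textit{cutting set} $\m{CS}(\uu_d,\LL)$ is the following condition on $\p$:
\begin{equation}\label{eq_CS}
\U(\x|\uu_d)=\emptyset,\quad\text{or}\quad
\exists\,\uu_c\in\OU^\circ(\p,\uu_d,\LL),\ \exists\,\y\in\Y(\x,\uu):\ \m c_2\y\le\eta .
\end{equation}
Every cutting set holds on $\E$, because the scenario it selects lies in $\U(\x)$. The Appendix writes \eqref{eq_CS} as single-level constraints of size polynomial in the model and in $\LL$.

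We call $a_i-g_i(\y_d)$ the \textit{pair function} of $(\y_d,\pi^i)$, and a cutting set \textit{pair-based} if $\LL$ consists of pair functions. The cutting sets of \cite{WZ} have this form with two differences. They use $\OU$ in place of $\OU^\circ$, and they omit the term $\pi_0^i\eta$.

\subsection{A Discussion on Attainment}\label{sec_att}
The term $\pi_0^i\eta$ matters. Take $\X=\{0\}$, $\U=[0,2]$, and the recourse problem
\[
\min\{y_c:\ y_c+2y_d\ge u,\ \ y_d\le u,\ \ y_c\ge0,\ \ y_d\in\{0,1\}\}.
\]
Assumptions (\textit{A1})--(\textit{A3}) hold. We have $Q(u)=u$ for $u<1$ and $Q(u)=0$ for $u\ge1$, so $w^*=1$ and no scenario attains it. Finitely many scenarios chosen independently of $\eta$ always give a lower bound below $1$. Hence exact convergence in \cite{WZ} implicitly requires worst cases to be attained. In contrast, the pair functions $u-\eta$ and $1-u$ select $u=(1+\eta)/2$, and this one cutting set excludes every $\eta\in[0,1)$.

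The outer infimum may also be unattained, as is familiar from bilevel programming \cite{KQR}. An example is $\inf_{x\in[0,1]}\big(x+\max\{u_d\in\{0,1\}:u_d\le1-x\}\big)$. Our results allow both phenomena.

\section{Two-Stage RO with Mixed Integer DDU and Recourse}\label{sec_alg}
\subsection{Covers and Their Reduction}
Let $\beta\in(\R\cup\{-\infty\})^N$, with \textit{support} $\{i:\beta_i>-\infty\}$. Index $i$ \textit{covers} $\y_d$ if $g_i(\y_d)\le\beta_i$, and $\beta$ is a \textit{cover} if every $\y_d\in\Yd$ is covered by some index. By Lemma~\ref{lem_dual},
\begin{equation}\label{eq_cover}
\beta\text{ is a cover and }a_i(\p,\uu)>\beta_i\text{ for all }i\quad\Longrightarrow\quad\uu\text{ defeats }\p .
\end{equation}
A cover is \textit{tight} if every $i$ in its support has a \textit{witness}: a point $\y_d^i\in\Yd$ with $g_i(\y_d^i)=\beta_i$ that no other index covers. Witnesses of different indices are distinct.

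Call $\Yd$ \textit{lattice-convex} if it is the set of integer points of a polytope. Every subset of $\{0,1\}^{m_y}$ is lattice-convex. Put $\bar s=\min\{N,2^{m_y}\}$ if $\Yd$ is lattice-convex, and $\bar s=N$ otherwise.

Tight covers correspond to maximal empty orthants. Part $(iii)$ below is the known bound on their number \cite{BPS,KRSV}. We prove it by the exponential map of \cite{BHS}, in a form that allows ties.

\begin{lem}\label{lem_cover}
$(i)$ For every cover $\beta$ there is a tight cover $\beta'\le\beta$.\\
$(ii)$ The support of a tight cover has at most $\bar s$ elements.\\
$(iii)$ At most $2\binom{K}{\lfloor s/2\rfloor}$ tight covers have a given support of size $s$.
\end{lem}
\begin{proof}
$(i)$ For each $i$ in the support in turn, replace $\beta_i$ by
\begin{equation}\label{eq_tighten}
\max\{g_i(\y_d):\ \y_d\in\Yd,\ g_j(\y_d)>\beta_j\ \forall j\ne i\},\qquad\max\emptyset=-\infty .
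\end{equation}
This preserves the cover property and does not increase $\beta_i$. A maximizer is a witness, and it remains one because the other entries only decrease. The argument applies to arbitrary functions $g_i$.

$(ii)$ Suppose that $\Yd$ is lattice-convex and there are more than $2^{m_y}$ witnesses. Two of them agree modulo $2$, so their midpoint is in $\Yd$. For every $l$ in the support, $g_l\ge\beta_l$ at both points, with strict inequality for at least one. The midpoint is then uncovered, a contradiction.

$(iii)$ For $s=1$ there is one tight cover, and for $s>K$ there is none. Let $2\le s\le K$ and take the support to be $\{1,\dots,s\}$.

We first remove ties. Choose bijections $\rho_i:\Yd\to\{1,\dots,K\}$ that sort $\Yd$ by nondecreasing $g_i$. Given a tight cover $\beta$, the numbers $|\{\y_d:g_i(\y_d)\le\beta_i\}|$ form a cover for the functions $\rho_1,\dots,\rho_s$. Lower it to a tight cover $b$ by $(i)$. Under $b$, the witness $\y_d^i$ of $\beta$ can be covered only by $i$. So $b$ has full support, and the point of rank $b_i$ has $g_i$-value at least $g_i(\y_d^i)=\beta_i$ and at most $\beta_i$. Thus $b$ determines $\beta$, and it suffices to count the tight covers $b$ of full support for the $\rho_i$.

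Such a cover is determined by its set of $s$ witnesses, since $b_i$ is the minimum of $\rho_i$ on that set. This settles the case $K=s$. Let $K>s$, and for $\tau>2$ let $P$ be the convex hull of the $K$ points $(\tau^{-\rho_1(\y_d)},\dots,\tau^{-\rho_s(\y_d)})$.

Fix $b$ and multiply coordinate $i$ by $\tau^{b_i}$. The witnesses become the rows of $\m I+\Delta$, where the entries of $\Delta$ lie in $[0,1/\tau]$. For $\tau$ large enough, depending only on $s$, this matrix is invertible and $\m n=(\m I+\Delta)^{-1}\m1\ge\frac12\m1$. The witnesses then span the hyperplane $\m n^\intercal\m z=1$. Any other $\y_d$ has $\rho_i(\y_d)\le b_i-1$ for some $i$, so its image satisfies $\m n^\intercal\m z\ge\tau/2>1$. Hence $P$ has dimension $s$, and distinct covers give distinct facets of $P$. By the Upper Bound Theorem \cite{McMullen}, an $s$-polytope with at most $K$ vertices has at most
\[
\binom{K-\lceil s/2\rceil}{\lfloor s/2\rfloor}+\binom{K-\lfloor s/2\rfloor-1}{\lceil s/2\rceil-1}\le2\binom K{\lfloor s/2\rfloor}
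\]
facets.
\end{proof}

Deleting a function from $\LL$ can enlarge $\OU$ and admit harmless scenarios, even when the optimal value of \eqref{eq_OU} is unchanged. The least-norm rule avoids this. Fix $\p$ and $\uu_d$ with $\U(\x|\uu_d)\neq\emptyset$. Let $\theta(\LL)$ be the optimal value of \eqref{eq_OU}, and $\m v(\LL)$ the value of $\m E_c\uu_c$ on $\OU^\circ$.

\begin{lem}\label{lem_helly}
If $|\LL|>r+1$, some function can be deleted from $\LL$ without changing $\theta(\LL)$ or $\m v(\LL)$.
\end{lem}
\begin{proof}
The polytope $V=\m E_c\,\U(\x|\uu_d)$ lies in a space of dimension $r$, and each $\ell\in\LL$ is an affine function on it. With $\theta=\theta(\LL)$, put
\[
D_\ell=\{\m v\in V:\ell(\m v)>\theta\}\ \cup\ \{\m v\in V:\ell(\m v)=\theta,\ \|\m v\|_2<\|\m v(\LL)\|_2\}.
\]
This set is convex. Indeed, a proper convex combination of two of its points lies in the first part unless both lie in the second part, which is convex. By the definitions of $\theta$ and $\m v(\LL)$, the sets $D_\ell$ have no common point. By Helly's theorem some $r+1$ of them have none. Delete a function outside these $r+1$, and call the result $\LL'$.

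No point of $V$ has $\min_{\ell\in\LL'}\ell>\theta$, while $\m v(\LL)$ has $\min_{\ell\in\LL'}\ell\ge\theta$. So $\theta(\LL')=\theta$ and $\m v(\LL)$ is a maximizer for $\LL'$. A maximizer of smaller norm would lie in every $D_\ell$ with $\ell\in\LL'$. The least-norm maximizer is unique, so $\m v(\LL')=\m v(\LL)$.
\end{proof}

\subsection{A Reduced Nested Parametric C\&CG}
Given $\p^*=(\x^*,\eta^*)$, define
\[
\chi(\uu,\y_d)=\min_{\y_c\ge\m0,\ \tilde y\ge0}\{\tilde y:\ \m B_2\y+\m1\tilde y\ge\m d-\m B_1\x^*-\m E\uu,\ \ \m c_2\y-\tilde y\le\eta^*\}.
\]
This function is finite and continuous in $\uu$, and $\uu$ defeats $\p^*$ exactly when $\chi(\uu,\y_d)>0$ for all $\y_d$. Phase I below is the first phase of the feasibility subroutine of \cite{WZ}, with the budget row added. Phase II replaces their correction phase.

\medskip
\noindent\underline{\textbf{Inner Subroutine}}\\
\textbf{Phase I}
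\begin{description}
\item[Step 1] Let $\hat{\mathbb Y}_d$ consist of any one element of $\Yd$.
\item[Step 2] Maximize $\min_{\y_d\in\hat{\mathbb Y}_d}\chi(\uu,\y_d)$ over the compact set $\U(\x^*)$. If the value is $0$, report $\p^*\in\E$ and stop. Otherwise let $\uu^*$ be a maximizer.
\item[Step 3] Minimize $\chi(\uu^*,\cdot)$ over $\Yd$. If the value is $0$, add a minimizer to $\hat{\mathbb Y}_d$ and go to Step~2. Otherwise $\uu^*$ defeats $\p^*$.
\end{description}
\textbf{Phase II}
\begin{description}
\item[Step 4] Set every $\beta_i$ to $-\infty$. While some $\y_d\in\Yd$ is uncovered, solve its dual recourse problem to find $i$ with $g_i(\y_d)<a_i(\p^*,\uu^*)$, and set $\beta_i$ to the largest value of $g_i$ on $\Yd$ that is smaller than $a_i(\p^*,\uu^*)$.
\item[Step 5] Make $\beta$ tight by \eqref{eq_tighten}, and set $\LL=\{a_i-\beta_i:\beta_i>-\infty\}$.
\item[Step 6] While $|\LL|>r+1$, delete a function as in Lemma~\ref{lem_helly}, applied at $(\p^*,\uu_d^*)$. Return $\m{CS}(\uu_d^*,\LL)$.
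\end{description}

Every element added in Step 3 is new, so Phase I takes at most $K$ rounds, as in \cite{WZ}. Step 4 uses no index and no $\y_d$ twice. Hence Steps 4 and 5 solve $O(\min\{N,K\})$ linear and integer programs. Step 6 solves only linear and convex quadratic programs.

\medskip
\noindent\underline{\textbf{Outer Procedure}}
\begin{description}
\item[Step 1] Fix $\TOL\ge0$, set $t=1$, and start with no cutting sets.
\item[Step 2] Solve the master problem
\[
\m{MP}:\quad LB=\inf\{\m c_1\x+\eta:\ \x\in\X,\ \m c_1\x+\eta\ge w_R,\ \p\text{ satisfies all stored cutting sets}\}.
\]
If it is infeasible, report infeasibility and stop. Let $\p^*$ be an optimal solution if one exists. Otherwise let $\p^*$ be a feasible solution of value at most $LB+\epsilon_t$, where $\epsilon_t=\TOL$ if $\TOL>0$ and $\epsilon_t=1/t$ if $\TOL=0$.
\item[Step 3] Call the inner subroutine. If it returns a cutting set, store it.
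\item[Step 4] If $\p^*\in\E$ and $\m c_1\x^*+\eta^*-LB\le\TOL$, return $\x^*$ and stop. Otherwise increase $t$ by one and go to Step 2.
\end{description}

\subsection{Convergence and Complexity}
As in \cite{WZ}, we count iterations and assume that the master problems and subproblems are solved as specified. Let $\Gamma=|\Ud|\min\{\Gamma_1,\Gamma_2\}$, where
\[
\Gamma_1=\sum_{j=1}^{r+1}\binom Nj\binom Kj j!\ \le\ 2(NK)^{r+1},\qquad
\Gamma_2=\sum_{s=1}^{\bar s}2^{s+1}\binom Ns\binom K{\lfloor s/2\rfloor}.
\]

\begin{thm}\label{thm_main}
Under (A1)--(A3) the following hold.\\
$(i)$ The algorithm generates at most $\Gamma$ cutting sets. Each is pair-based and has at most $\min\{r+1,\bar s\}$ pairs.\\
$(ii)$ If $\TOL>0$, it stops within $\Gamma+1$ iterations. It either correctly reports infeasibility or returns a decision whose cost is at most $w^*+\TOL$.\\
$(iii)$ If $\TOL=0$, it stops with an exact answer whenever \eqref{eq_RO} is infeasible or has an optimal solution. It stops within $\Gamma+1$ iterations if every feasible master attains its infimum. This is the case when $\X$ is finite, and when $m_u=0$ and $\m F$ is constant.
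\end{thm}
\begin{proof}
\noindent Claim 1: The cutting set returned for $\p^*$ is violated by $\p^*$.
\begin{proof}[Proof of Claim 1]
The set $\U(\x^*|\uu_d^*)$ contains $\uu_c^*$, so the first alternative of \eqref{eq_CS} fails. After Step 5, $\beta$ is a cover and every function in $\LL$ is positive at $(\p^*,\uu^*)$. Thus $\theta(\LL)>0$, and by \eqref{eq_cover} the scenario $(\uu_c,\uu_d^*)$ defeats $\p^*$ for every $\uu_c\in\OU(\p^*,\uu_d^*,\LL)$. Step 6 preserves $\m v(\LL)$, and defeat depends only on $\m E\uu$. So every scenario selected by the final $\OU^\circ$ defeats $\p^*$, and the second alternative fails too.
\end{proof}

\noindent Claim 2: The subroutine has at most $\Gamma$ possible outputs.
\begin{proof}[Proof of Claim 2]
There are $|\Ud|$ choices of $\uu_d^*$. The set $\LL$ consists of $j\le r+1$ functions $a_i-g_i(\y_d^i)$, with distinct indices and distinct witnesses. There are at most $\Gamma_1$ such sets. Alternatively, $\LL$ is determined by a tight cover and a subset of its support. By Lemma~\ref{lem_cover}, that support has at most $\bar s$ elements and there are at most $\Gamma_2$ such choices.
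\end{proof}

The point $\p^*$ satisfies all stored cutting sets, so by Claim 1 none is generated twice. With Claim 2 this proves $(i)$.

Every point of $\E$ is feasible for $\m{MP}$. Hence $LB\le w^*$, and the output is correct whenever the algorithm stops. If $\TOL>0$, or if $\p^*$ is optimal for $\m{MP}$, an iteration that generates no cutting set is the last one. This gives $(ii)$ and the iteration bound in $(iii)$.

Suppose that $\TOL=0$ and the algorithm does not stop. After the last cutting set is generated, the master is fixed and does not attain its infimum $LB$. Every later $\p^*$ lies in $\E$ and has value at most $LB+1/t$. Therefore $\E\ne\emptyset$, $w^*=LB$, and no point of $\E$ attains $w^*$.

It remains to check attainment in the two stated cases, using the formulation in the Appendix. For fixed $\x$, the feasible values of $\eta$ form a finite union of projections of polyhedra, which is closed and bounded below. This settles finite $\X$. If $m_u=0$, the first alternative of \eqref{eq_CS} is excluded by (\textit{A1}). If also $\m F$ is constant, the feasible set of $\m{MP}$ is a finite union of rational mixed integer linear sets, on which a linear objective that is bounded below attains its infimum \cite{Meyer}.
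\end{proof}

\begin{cor}\label{cor_exp}
Let $\Yd$ be lattice-convex with $m_y\ge1$. For fixed $r$, $N$ and $m_y$, the algorithm generates $O(|\Ud|K^{\kappa})$ cutting sets, where $\kappa=\min\{r+1,\lfloor N/2\rfloor,2^{m_y-1}\}$.\hfill$\square$
\end{cor}

\begin{rem}
$(i)$ We always have $\Gamma_1+1\le\sum_{j=0}^K\binom KjN^j=(N+1)^K$. For binary recourse, the bound $(N+1)^{2^{m_y}}$ of \cite{WZ} is replaced by $2(N2^{m_y})^{r+1}$.\\
$(ii)$ For linear programming recourse, $K=1$ and $\Gamma=|\Ud|N$. This agrees with the bound in \cite[Section 3.3]{WZ}.
\end{rem}

We next show that the exponent $\kappa$ and the factor $|\Ud|$ are both necessary. The construction adapts the product of staircases that produces many maximal empty orthants \cite{KRSV}.

\begin{thm}\label{thm_lower}
Fix integers $\bar r\ge1$, $\bar N\ge2$, $\bar m\ge1$, and let $k=\min\{\bar r+1,\lfloor\bar N/2\rfloor,2^{\bar m-1}\}$. For all integers $T\ge1$ and $L\ge2$ there is an instance with RHS dependence, complete recourse, lattice-convex $\Yd$, and
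\[
n_u=r\le\bar r,\quad N\le\bar N,\quad m_y\le\bar m,\quad|\Ud|=T,\quad K=kL,
\]
for which every pair-based master with value $w^*$ has at least $T(L-1)^k$ cutting sets. The cutting sets may have any number of pairs and may use either $\OU$ or $\OU^\circ$.
\end{thm}
\begin{proof}
Write $[n]=\{1,\dots,n\}$. Both instances below have a first-stage variable $x_0\in[T]$ and a discrete scenario $u_d\in[T]$ with $u_d\le x_0$. The recourse minimizes $y=y^+-y^-$, with $y^\pm\ge0$, subject to $2k$ lower bounds on $y$. So $\Pi$ is a simplex, $N=2k$, and each pair function is one of these lower bounds, at a fixed $\y_d$, minus $\eta$. In particular $\OU$ does not depend on $\eta$, and the cutting sets of \cite{WZ} are covered. Replacing $\OU$ by $\OU^\circ$ only strengthens a cutting set, so we consider $\OU^\circ$. It has at most one element because $\m E_c$ will have full column rank.

We arrange that $\m c_1\x+Q(\x,\uu)\le0$ on $\U(\x)$, with equality at exactly one scenario $\uu(\x)$. Then $w^*=0>w_R$. Say that a cutting set \textit{serves} $\x$ if it selects $\uu(\x)$ at $\x$. If some $\x\in\X$ is served by none of the finitely many cutting sets in the master, the master has a negative value. It therefore suffices to show that each cutting set serves at most one $\x$.

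\smallskip\noindent\textit{Case $k=1$.}
Let $x_1\in[L-1]$, $u_c\in[2x_1,2x_1+2]$, $z\in\Yd=[L]$, and $\m c_1\x=-x_0-1$. The recourse constraints are $y\ge u_d\pm(u_c-2z)$. Then $\uu(\x)=(2x_1+1,x_0)$, whose continuous part is interior to its interval. Up to the common term $u_d-\eta$, the objective in \eqref{eq_OU} is a minimum of lines of slope $\pm1$ that do not depend on $\x$. It has at most one local maximizer in $\R$. So a cutting set serves at most one of the $T(L-1)$ decisions.

\smallskip\noindent\textit{Case $k\ge2$.}
Let $(x_1,\dots,x_k)\in[L]^k$, $R=kL^2$, and $\uu_c\in[0,2R]^{k-1}$. Put
\[
f_i(\uu_c)=u_{c,i}-R\ \ (i<k),\qquad f_k=-\sum_{i<k}f_i,\qquad\alpha_1=k,\qquad\alpha_i=kL\ \ (i\ge2).
\]
Choose distinct $\zeta^1,\dots,\zeta^k\in\{0,1\}^{\lceil\log_2k\rceil}$ and let $\y_d=(\zeta,z)\in\Yd=\{\zeta^1,\dots,\zeta^k\}\times[L]$. This set is lattice-convex and $m_y\le\bar m$. The Hamming distance $\delta_i(\zeta)$ from $\zeta^i$ is affine on binary vectors. For $i\in[k]$ impose
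\begin{subequations}
\begin{align}
y&\ge u_d+\big[f_i(\uu_c)+\alpha_iz\big]-\Lambda'\delta_i(\zeta),\label{eq_type1}\\
y&\ge u_d+\big[\Lambda(2x_i-2z-1)+\tfrac12\big]-\Lambda'\delta_i(\zeta).\label{eq_type2}
\end{align}
\end{subequations}
Here $\Lambda$ is an integer with $|f_i+\alpha_iz|<\Lambda-1$ throughout, and $\Lambda'$ is an integer exceeding twice the largest absolute value of any bracket.

When $\zeta=\zeta^i$, the two rows with index $i$ dominate the others. Row \eqref{eq_type2} costs more than $u_d+\Lambda$ if $z<x_i$, and lies below \eqref{eq_type1} if $z\ge x_i$. So the best choice is $z=x_i$, and
\[
Q(\x,\uu)=u_d+\min_{i\in[k]}\{f_i(\uu_c)+\alpha_ix_i\}.
\]
Let $\bar\alpha(\x)=\frac1k\sum_{i\in[k]}\alpha_ix_i$, an integer, and set $\m c_1\x=-x_0-\bar\alpha(\x)$. Since $\sum_if_i=0$, we have $\m c_1\x+Q\le0$, with equality exactly when
\[
u_d=x_0\quad\text{and}\quad f_i(\uu_c)=\bar\alpha(\x)-\alpha_ix_i\ \text{ for all }i\in[k].
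\]
The solution $\uu_c(\x)$ is integral and interior to the box. The map $\x\mapsto\uu(\x)$ is injective. Indeed, equal scenarios force $x_0=x_0'$ and a common value of $\alpha_i(x_i-x_i')$ for all $i$. That value is a multiple of $kL$ (take $i=2$) and has absolute value below $kL$ (take $i=1$), so it is zero.

Now let a cutting set serve $\x$, and drop the common term $u_d-\eta$ from its functions. Those from \eqref{eq_type1} have the form $f_i+\gamma$, with $\gamma$ an integer independent of $\x$. Those from \eqref{eq_type2} do not depend on $\uu_c$ and take values in $\frac12+\Z$. At $\uu_c(\x)$, therefore, only one of the two types attains the minimum.

If it were the second type, the objective would be locally constant. Then $(1-\epsilon)\uu_c(\x)$ would be a maximizer of smaller norm for small $\epsilon>0$, contradicting the definition of $\OU^\circ$. So it is the first type. Any $k-1$ of the $f_i$ can be increased simultaneously, so at an interior maximizer all $k$ indices attain the minimum. Thus $f_1+\gamma_1=\dots=f_k+\gamma_k$ at $\uu_c(\x)$, where $\gamma_i$ is the least constant accompanying $f_i$ in the cutting set. These equations determine $\uu_c(\x)$, and the cutting set fixes $u_d$. By injectivity it serves at most one of the $TL^k$ decisions.
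\end{proof}

\section{Extensions to Cutting Sets with Rounding}\label{sec_round}
A pair-based cutting set freezes its integer data, and Theorem~\ref{thm_lower} exploits this. We now let the integer data move with $\p$. In this section $\m F$ is constant, (\textit{A1})--(\textit{A3}) hold, and
\[
\Ud=\{\uu_d\in\Z_+^{m_u}:\m H_u\uu_d\le\m h_u\},\qquad\Yd=\{\y_d\in\Z_+^{m_y}:\m H_y\y_d\le\m h_y\}.
\]
These sets may be infinite. Lemma~\ref{lem_dual} remains valid.

A \textit{rounding map} with $k$ roundings is a rational affine function of its argument and of $z_1,\dots,z_k$. Each $z_j$ is the ceiling of a rational affine function of the argument and of $z_1,\dots,z_{j-1}$. A \textit{rounding cutting set} consists of an integer-valued rounding map $\p\mapsto(\uu_d,\m t)$ and affine functions $\ell_j(\p,\uu,\m t)$ that depend on $\uu$ only through $\m E\uu$. It requires \eqref{eq_CS} for this $\uu_d$ and $\LL=\{\ell_j(\cdot,\cdot,\m t)\}_j$. It still holds on $\E$ and still has one copy of the recourse variables.

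\subsection{Parametric Integer Feasibility}
For $\m W\in\mathbb Q^{M\times n}$ and $\q\in\R^M$, let $P_\q=\{\xi\in\R^n:\m W\xi\le\q\}$. We use the flatness theorem together with the computation of flat directions by Eisenbrand and Shmonin. Their arguments need rationality of $\m W$ only.

\begin{lem}[{\cite[Theorem 2.1, Lemmas 2.2 and 3.2]{ES}}]\label{lem_flat}
For each fixed $n\ge1$ there are an integer $\omega\ge1$ and a polynomial-time algorithm with the following property. Given $\m W$ of rank $n$ such that the cone $P_{\m0}$ is not full-dimensional, it computes a set $\mathcal D$ of primitive integer row vectors. Whenever $P_\q\ne\emptyset$, some $\m c\in\mathcal D$ is bounded on $P_\q$ and, with $c_{\min}=\min_{\xi\in P_\q}\m c\xi$, satisfies:\\
$(a)$ if $P_\q$ has no integer point, then $\m c\xi<c_{\min}+\omega$ on $P_\q$;\\
$(b)$ if $P_\q$ has an integer point, then it has one with $\m c\xi\le c_{\min}+\omega$.
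\end{lem}

The next lemma puts Kannan's recursion \cite{Kannan,ES} in the form we need.

\begin{lem}\label{lem_param}
For each fixed $n$ there are a constant $C_n$ and a polynomial-time algorithm that computes two lists from $\m W$, such that the following hold for all $\q\in\R^M$.\\
$(i)$ The first list consists of systems of strict linear inequalities in $(\q,\m t)$, each with between $1$ and $C_n$ rows and at most $C_n$ variables $\m t$. The polyhedron $P_\q$ has no integer point if and only if one of the systems holds for some integer $\m t$.\\
$(ii)$ The second list consists of rounding maps $\sigma:\R^M\to\Z^n$, each using at most $n$ roundings and $n^2$ coordinates of $\q$. If $P_\q$ has an integer point, then $\sigma(\q)\in P_\q$ for some $\sigma$ in the list.
\end{lem}
\begin{proof}
We use induction on $n$. For $n=0$, take the systems $q_l<0$ and the unique map. If $\operatorname{rank}\m W<n$, a unimodular change of variables makes one column zero, and we set that variable to zero. So let $\operatorname{rank}\m W=n$.

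By Farkas' lemma, $P_\q$ is empty exactly when $\lambda^\intercal\q<0$ for some extreme ray $\lambda$ of $\{\lambda\ge\m0:\lambda^\intercal\m W=\m0\}$. Such a ray is determined by its support, which has at most $n+1$ elements. So emptiness is a disjunction of polynomially many strict inequalities in the right-hand side. The same holds after a row is appended to $\m W$.

Suppose that $P_{\m0}$ is full-dimensional. Linear programming gives a rational $\m e$ with $\m e+[0,1]^n\subseteq P_{\m0}$. A nonempty $P_\q$ has a vertex $\m W_B^{-1}\q_B$ for some row basis $B$, and then contains $\lceil\m W_B^{-1}\q_B+\m e\rceil$. These maps prove $(ii)$, and the Farkas disjunction proves $(i)$.

Otherwise apply Lemma~\ref{lem_flat}. For $\m c\in\mathcal D$ compute a unimodular $\m V$ with $\m c\m V=(1,0,\dots,0)$, and write $\m W\m V=[\m w\ \m W']$. For integer $z$, the integer points of $P_\q$ in the slice $\m c\xi=z$ are the points $\m V(z,\xi')$ with $\xi'\in\Z^{n-1}$ and $\m W'\xi'\le\q-z\m w$.

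For $(i)$, $P_\q$ has no integer point exactly when it is empty or there are $\m c\in\mathcal D$ and $t_0\in\Z$ such that
\begin{itemize}
\item $P_\q\cap\{\m c\xi\le t_0\}$ and $P_\q\cap\{\m c\xi\ge t_0+\omega+1\}$ are empty, and
\item the slices $z=t_0+1,\dots,t_0+\omega$ have no integer points.
\end{itemize}
Sufficiency is clear, and necessity follows from $(a)$ with $t_0=\lceil c_{\min}\rceil-1$. Express the two emptiness conditions by Farkas disjunctions. Express each slice condition by induction for $\m W'$, with its own integer variables. We obtain a conjunction of $\omega+2$ disjunctions of polynomial length. Expanding it gives polynomially many systems, with $C_n=2+\omega C_{n-1}$.

For $(ii)$, we have $c_{\min}=\m c\m W_B^{-1}\q_B$ for some basis $B$. By $(b)$, it suffices to list the maps
\[
\sigma(\q)=\m V\big(z,\sigma'(\q-z\m w)\big),\qquad z=\lceil\m c\m W_B^{-1}\q_B\rceil+j,
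\]
over all $\m c\in\mathcal D$, bases $B$, $j\in\{0,\dots,\omega\}$, and maps $\sigma'$ listed for $\m W'$. Each uses at most $n$ roundings and $n+(n-1)^2\le n^2$ coordinates.
\end{proof}

\subsection{Convergence and Complexity}
For each continuous uncertain parameter, set aside one row of $\m F_c$, if there is one, whose only nonzero entry is a positive coefficient of that parameter. Let $\mu'$ be the number of remaining nonzero rows, and put $\nu=\min\{n_u,\mu'\}$. For example, $\nu\le1$ for a box with one budget constraint, in any dimension. Let $\phi$ be the total encoding length of $\m F,\m E,\m B_2,\m c_2,\m H_u,\m H_y$. It involves neither the first-stage data nor any right-hand side.

\begin{thm}\label{thm_round}
There is a constant $C$, depending only on $(m_u,m_y,\nu)$, and a family of at most $(N+\phi)^C$ rounding cutting sets such that $\p\in\X\times\R$ lies in $\E$ if and only if it satisfies all of them. Each has at most $C$ affine functions and $C$ roundings. For fixed $(m_u,m_y,\nu)$ and given $\pi^1,\dots,\pi^N$, the family can be computed in time polynomial in $N$ and the input size.
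\end{thm}
\begin{proof}
By Lemma~\ref{lem_dual}, $\uu$ defeats $\p$ exactly when the system
\[
-g_i(\y_d)\le-a_i(\p,\uu)\ \ (i=1,\dots,N),\qquad\m H_y\y_d\le\m h_y,\qquad-\y_d\le\m0
\]
has no integer solution. Apply Lemma~\ref{lem_param}$(i)$ to its matrix and substitute its right-hand side. This gives sets $\LL^\tau$ of affine functions of $(\p,\uu,\m t)$, each with at most $C_{m_y}$ elements and depending on $\uu$ only through $\m E\uu$, such that
\begin{equation}\label{eq_defeat}
\uu\text{ defeats }\p\iff\exists\,\tau,\ \exists\,\m t\text{ integer}:\ \ell(\p,\uu,\m t)>0\ \ \forall\ell\in\LL^\tau .
\end{equation}
Fix $\tau$ and let $\xi=(\uu_d,\m t)$, of dimension $n\le m_u+C_{m_y}$. Consider the system
\begin{equation}\label{eq_sys}
\ell(\p,\uu,\m t)>0\ \ (\ell\in\LL^\tau),\qquad\m F\uu\le\m h+\m G\x,\qquad\m H_u\uu_d\le\m h_u,\qquad\uu\ge\m0 .
\end{equation}

\noindent Claim: One can compute in polynomial time a matrix $\m W^\tau$ and a map $\q^\tau(\p)$, with at most one rounding per coordinate, such that for integer $\xi$, \eqref{eq_sys} is solvable in $\uu_c$ if and only if $\m W^\tau\xi\le\q^\tau(\p)$.
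\begin{proof}[Proof of Claim]
Write \eqref{eq_sys} as $\m J\uu_c+\m J'\xi\le\m f(\p)$, with $\m f$ affine and some rows strict. By Motzkin's transposition theorem, it is solvable in $\uu_c$ exactly when $\lambda^\intercal\m J'\xi\le\lambda^\intercal\m f(\p)$ for every extreme ray $\lambda$ of $\{\lambda\ge\m0:\lambda^\intercal\m J=\m0\}$, with strict inequality if $\lambda$ uses a strict row. Scale $\lambda$ so that $\lambda^\intercal\m J'$ is integral. For integer $\xi$, a strict inequality is then equivalent to $\lambda^\intercal\m J'\xi\le\lceil\lambda^\intercal\m f(\p)\rceil-1$.

It remains to enumerate the extreme rays. The rows of $\m J$ in the support of an extreme ray have a one-dimensional space of linear dependencies. If $\nu=n_u$, the support has at most $\nu+1$ elements, and we try all such supports.

If $\nu=\mu'$, the nonzero rows of $\m J$ are one lower bound and at most one upper bound per variable, and a submatrix $\bar{\m J}$ with $k\le\nu+C_{m_y}$ rows. The rays supported on a zero row, or on the two bounds of one variable, are listed directly. Any other ray uses at most one bound per variable, so it is determined by its nonzero restriction $\bar\lambda$ to $\bar{\m J}$. This restriction satisfies $\bar\lambda_l=0$ for the unused rows $l$, and $(\bar\lambda^\intercal\bar{\m J})_j=0$ for the variables $j$ with no bound in use. Every solution of these equations extends to a dependency on the support, so they define a line. This line is specified by $k-1$ out of $n_u+k$ possible equations, and we try all choices.
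\end{proof}

Apply Lemma~\ref{lem_param}$(ii)$ to $\m W^\tau$. For each resulting $\sigma$, form the rounding cutting set with functions $\LL^\tau$ and map $(\uu_d,\m t)=\sigma(\q^\tau(\p))$. It needs at most $n+n^2$ roundings. The indices $\tau$, the matrices $\m W^\tau$ and the maps $\sigma$ are computed in polynomial time from $\pi^1,\dots,\pi^N$ and the matrices counted in $\phi$ alone. Each $\pi^i$ has encoding length polynomial in $\phi$, with rays suitably scaled. This gives the stated count and running time.

All these cutting sets hold on $\E$. Conversely, let $\p\in(\X\times\R)\setminus\E$. By \eqref{eq_defeat}, for some $\tau$ system \eqref{eq_sys} has a solution with integer $\xi$. By the Claim and Lemma~\ref{lem_param}$(ii)$, it has one with $\xi=\sigma(\q^\tau(\p))$ for some listed $\sigma$. For this $(\uu_d,\m t)$, the polytope $\U(\x|\uu_d)$ is nonempty and \eqref{eq_OU} has a positive value. By \eqref{eq_defeat}, every maximizer gives a scenario that defeats $\p$. Hence $\p$ violates the cutting set of $(\tau,\sigma)$.
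\end{proof}

\begin{cor}
$(i)$ In Step 3 of the outer procedure, test $\p^*$ against this family and store one violated member, if there is one. For any $\TOL>0$ the procedure stops correctly within $(N+\phi)^C+1$ iterations. For $\TOL=0$ it generates at most $(N+\phi)^C$ cutting sets, and it stops with an exact answer whenever \eqref{eq_RO} is infeasible or has an optimal solution.\\
$(ii)$ If $m_u$, $m_y$, $\nu$ and $n_y$ are fixed, an equivalent single-level formulation of \eqref{eq_RO}, in the form given in the Appendix, can be constructed in polynomial time. The first stage may have any dimension.
\end{cor}
\begin{proof}
By Theorem~\ref{thm_round}, the test either certifies $\p^*\in\E$ or finds a member that is not yet stored. Part $(i)$ then follows as in Theorem~\ref{thm_main}. For $(ii)$, impose the whole family and note that $N\le\binom{\mu_y+n_y+1}{n_y+1}$, where $\mu_y$ is the number of rows of $\m B_2$.
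\end{proof}

\begin{rem}
For fixed $k$, the instances of Theorem~\ref{thm_lower} have $\phi=O(\log L)$. They need at least $T(L-1)^k$ pair-based cutting sets, but only $(2+\log L)^{O(1)}$ rounding cutting sets.
\end{rem}

\section{Conclusions}\label{sec_con}
We reduced the guarantee for nested parametric C\&CG from exponential to polynomial in the number of discrete recourse decisions, with cutting sets of polynomial size and without assuming that worst cases are attained. The degree of the polynomial is optimal for pair-based cutting sets. Under RHS dependence, rounding removes the dependence on the cardinalities of both discrete sets.

These results bound the number and size of cutting sets, not the time needed to solve a master problem, and we have not run computational experiments. The exponent $C$ in Theorem~\ref{thm_round} grows quickly with $m_y$, so that theorem is mainly structural. Finding the best such exponent, and generating rounding cutting sets without listing the whole family, are natural next questions.

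\section*{Appendix}
We write \eqref{eq_CS} in single-level form. Let $\nabla\ell$ be the gradient of $\ell$ in $\uu_c$. Then $\uu_c\in\OU^\circ(\p,\uu_d,\LL)$ if and only if there are $\theta$ and multipliers $\lambda^k,\mu^k$ with $\sum_{\ell}\mu^0_\ell=1$ such that, for both $k=0$ and $k=1$,
\begin{align*}
\m0\le\lambda^k&\ \perp\ \m h+\m G\x-\m F(\x)\uu\ge\m0,\\
0\le\mu_\ell^k&\ \perp\ \ell(\p,\uu)-\theta\ge0\qquad(\ell\in\LL),\\
\m0\le\uu_c&\ \perp\ k\,\m E_c^\intercal\m E_c\uu_c+\m F_c(\x)^\intercal\lambda^k-\sum_{\ell\in\LL}\mu_\ell^k\nabla\ell\ge\m0 .
\end{align*}
For $k=0$ these are the KKT conditions of \eqref{eq_OU}, so $\theta$ is its optimal value. For $k=1$ they are the KKT conditions for minimizing $\frac12\|\m E_c\uu_c\|_2^2$ over the points of $\U(\x|\uu_d)$ with all $\ell\ge\theta$. Both problems are convex with linear constraints, so the conditions are necessary and sufficient.

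The alternative $\U(\x|\uu_d)=\emptyset$ is expressed by the KKT conditions of
\[
\min\{\tilde u:\ \m F_c(\x)\uu_c'-\m1\tilde u\le\m h+\m G\x-\m F_d(\x)\uu_d,\ \ \uu_c'\ge\m0,\ \ \tilde u\ge0\},
\]
together with $\tilde u>0$. In Section~\ref{sec_round}, this program also has the rows $\m H_u\uu_d-\m1\tilde u\le\m h_u$ and $-\uu_d-\m1\tilde u\le\m0$. A rounding $z=\lceil f\rceil$ is written as $z\in\Z$ with $z-1<f\le z$.

When $\m F$ is constant, a cutting set is thus a two-term disjunction of systems with linear constraints (some strict), linear complementarity constraints and integrality constraints. When $\m F$ depends on $\x$, products with $\m F(\x)$ appear, as they do in \cite{WZ}.

\end{document}
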